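\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Exponential Depth Separation Between\\ Single-Layer and Two-Layer Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Jiang, Bao and Li recently separated single-layer from two-layer Transformers on a retrieval target, the smallest inner product among $T$ tokens in $[-1,1]^3$. With bounded weights and tanh feed-forward blocks, they showed that precision $\eps$ costs $\Omega(\eps^{-k})$ parameters with one layer, where $k$ is linear in $T$, and $O(\eps^{-1})$ with two. We prove that the gap is exponentially larger. For the same target and model, one layer with $H$ heads of dimension $n$ needs $\exp(\Omega(\eps^{-\kappa}))$ parameters, where $\kappa=\frac{3(T-1)}{H(n+1)}-1>3k+2$, while two layers need only $O(\log^2(1/\eps))$. The lower bound holds even for average error. It is nearly attained: $\exp(O(\eps^{-3T/(Hn)}))$ parameters suffice with a quantizing encoder. If the encoder is continuous and $T\ge H(n+1)+2$, the best uniform error of one layer is $\Theta(1/(Hn))$, however many parameters it has. Finally, an exponential separation holds for an open dense set of $C^1$ targets.
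\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} are built by stacking attention layers, and a basic question is how much an additional layer is worth. Universality does not settle this question, since one attention layer is already universal in $L^p$ \cite{kajitsuka}. One has to compare approximation rates.

Yu, Jiang, Bao and Li \cite{infoflow} made such a comparison for the target
\begin{equation}\label{eq:target}
F(X_T)=\min_{1\le s,t\le T}2\bigl(1+x(s)^\top x(t)\bigr),\qquad x(t)\in[-1,1]^d,
\end{equation}
with $d=3$. The formal version of their Theorem 1 concerns Transformers with bounded weights. It states that one layer with $H$ heads of dimension $n$ needs $\Omega(\eps^{-k})$ parameters to reach uniform error $\eps$, where
\[
k=\frac{T-H-1}{H(n+1)+1}-1,
\]
and that two single-head layers need $O(\eps^{-1})$. We know of no stronger bounds for this target. The theorem leaves open the true cost at either depth, and whether the difficulty is confined to a few adversarial inputs.

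Their lower bound finds two inputs with close representations and then uses the Lipschitz constant of the feed-forward block. We instead hold $T-1$ tokens fixed and vary the last one. The responses of $F$ reveal all $d(T-1)$ coordinates of the fixed tokens, whereas a single layer sees those tokens through only $H(n+1)$ numbers. Counting sign patterns shows that the feed-forward block can compensate only by behaving like a polynomial of degree $\eps^{-\kappa}$. A tanh network with bounded weights needs exponential width to do so.

The paper makes three contributions.
\textbf{I}: We improve both sides of the separation exponentially, extend the lower bound to average error, and give a nearly matching single-layer construction (Theorem~\ref{thm:1}).
\textbf{II}: We determine the order of the best uniform error of one layer with a continuous encoder. For arbitrary encoders we give an explicit lower bound that is doubly exponential in $T$ (Theorem~\ref{thm:2}).
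\textbf{III}: We show that an exponential separation holds for generic targets (Theorem~\ref{thm:3}).

\section{Related Work}

Approximation results for Transformers concern either universality or rates. Universality was proved in \cite{yun} and, for one attention layer, in \cite{kajitsuka}. Rates appear in \cite{jiang,defeo}. The closest works to ours are \cite{heads}, which introduced lower bounds of the form $\eps^{-cT}$, and \cite{infoflow}, which turned them into a depth separation. From \cite{infoflow} we take the target, the two-stage attention construction, and the packing of binary digits into latent coordinates.

Depth separations are also known for discrete tasks at finite precision \cite{sanford,chen}. At infinite precision, Kozachinskiy \cite{koz} treated the partial sums of softmax attention as the parameters of a hypothesis class and applied the VC bounds of \cite{gj}. This gave polynomial lower bounds for one layer with a ReLU readout. Lemma~\ref{lem:signs} is a quantitative form of his idea. Hsu and Xu \cite{hsu} also clear softmax denominators, to bound the degree of a polynomial readout for Boolean functions. The fact that analytic networks with constrained weights are close to polynomials follows from Bernstein's theorem and is used, for example, in \cite{attali}. We combine these tools with a volume argument that extracts about $\log(1/\eps)$ bits from every input coordinate and tolerates average error.

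The Borsuk--Ulam theorem is a classical source of lower bounds for continuous encodings \cite{dhm}. Topological arguments limit the universality of Deep Sets \cite{wagstaff,syed}; in particular, \cite{syed} shows that latent dimension $d(T-1)$ is necessary. Borsuk--Ulam has also been applied to summaries of softmax attention states \cite{he}. The first part of Theorem~\ref{thm:2} uses this method. What is new there is the matching order of the error for \eqref{eq:target}. The upper bound adapts the approximation of convex bodies in \cite{dudley,bi}.

\section{Preliminaries and Mathematical Formulations}

We use the architecture of \cite{infoflow}. Let $d,T\ge2$, $\X=[-1,1]^d$ and $X_T=(x(1),\dots,x(T))\in\X^T$. A Borel measurable encoder $P$ produces the states $x_1(t)=P(x(t),t)$, and a classification token $c_1$ is appended. Layer $l$ sends each $z\in\{x_l(1),\dots,x_l(T),c_l\}$ to
\[
z'=z+W_{O}\operatorname{Concat}_{i}\Bigl(\sum_{s=1}^T\sigma\bigl[(W_{Q,i}z)^\top W_{K,i}x_l(\cdot)\bigr](s)\,W_{V,i}x_l(s)\Bigr),
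\qquad
\sigma[\rho](s)=\frac{e^{\beta\rho(s)}}{\sum_{t=1}^Te^{\beta\rho(t)}}.
\]
Each layer has its own matrices, and the scaling factor $\beta>0$ is unrestricted. Between layers, a feed-forward block $F_l$ with one hidden layer acts on every state. The output is obtained by applying the \emph{readout}
\[
\hat F(y)=a_0+\sum_{p=1}^Na_p\,\psi(w_p^\top y+b_p)
\]
to the final state of the classification token.

We call a Transformer \emph{bounded} if $\|P\|_2\le1$ everywhere and all feed-forward weights and all entries of the attention matrices lie in $[-1,1]$. These are the constraints of \cite[Appendix A.1]{infoflow}. We call it \emph{admissible} if, in addition, the activation is $\psi=\tanh$, as in the proof given there. Our lower bounds allow arbitrary biases and arbitrary $c_1$, and they count only the readout width $N\ge1$. Our bounded constructions also keep the biases in $[-1,1]$.

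For a single layer with $H$ heads of dimension $n$, write
\[
E=Hn,\qquad R=H(n+1),\qquad \kappa=\frac{d(T-1)}{R}-1 .
\]
For functions on $\X^T$, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_1$ is the mean absolute value under the uniform distribution. A lower bound for $\|\cdot\|_1$ therefore also applies to root-mean-square and uniform error.

\section{The Size of the Gap Between One and Two Layers}

We first study the target \eqref{eq:target} as $\eps\to0$, then at a given precision, and finally turn to other targets.

\subsection{Exponential Depth Separation}

\begin{theorem}[Informal]\label{thm:1}
Let $F$ be the target \eqref{eq:target} and suppose $\kappa>0$. Among admissible Transformers:
\begin{enumerate}
\item One layer needs $\exp(\Omega(\eps^{-\kappa}))$ parameters to reach average error $\eps$.
\item One layer reaches uniform error $\eps$ with $\exp(O(\eps^{-dT/E}))$ parameters.
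\item Two layers, each with one head of dimension $2d$, reach uniform error $\eps$ with $O(d^2\log^2(d/\eps))$ parameters, for every $T$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:1} gives the precise statement, which also covers other activations and unbounded ReLU readouts. Table~\ref{tab} compares it with \cite{infoflow}. For $d=3$ we have $\kappa+1>3(k+1)$, so our bound applies whenever theirs is nontrivial.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Model & \cite{infoflow} & This paper\\
\midrule
One layer, bounded, tanh & $\Omega(\eps^{-k})$ & $\exp(\Omega(\eps^{-\kappa}))$\\
One layer, bounded, $1$-Lipschitz activation & $\Omega(\eps^{-k})$ & $\Omega(\eps^{-\kappa})$\\
One layer, arbitrary weights, ReLU & & $\Omega(\eps^{-\kappa})$\\
Two layers, bounded, tanh & $O(\eps^{-1})$ & $O(\log^2(1/\eps))$\\
Two layers, arbitrary weights, tanh & $O(\eps^{-1})$ & $O(1)$\\
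\bottomrule
\end{tabular}
\caption{Parameter counts for $d=3$, where $\kappa>3k+2$. The earlier lower bounds are for uniform error, and the new ones hold for average error.}
\label{tab}
\end{table}

Let $N(\eps)$ be the least readout width of an admissible single layer with error $\eps$, in either norm. The first two parts give
\[
\frac{d(T-1)}{H(n+1)}-1\le\liminf_{\eps\to0}\frac{\log\log N(\eps)}{\log(1/\eps)}
\le\limsup_{\eps\to0}\frac{\log\log N(\eps)}{\log(1/\eps)}\le\frac{dT}{Hn}.
\]
As $T\to\infty$, the ratio of the outer terms tends to $1+1/n$. The upper bound holds for every Lipschitz target. On this scale, $F$ is thus almost as hard for one layer as any Lipschitz target can be.

\subsection{Separation at a Given Precision}

The constants in the first two parts of Theorem~\ref{thm:1} depend on $T$, and the single-layer construction uses a discontinuous encoder. The next theorem makes the dependence on $T$ explicit and shows that the discontinuity is necessary.

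\begin{theorem}[Informal]\label{thm:2}
Consider uniform approximation of $F$ by one layer.
\begin{enumerate}
\item If $T\ge H(n+1)+2$, the infimum of the error over all continuous encoders and all readouts is of order $(Hn)^{-2/(d-1)}$.
\item For fixed $H,n$ and any encoder, an admissible model with error at most $\frac14T^{-2/(d-1)}$ has $\exp(2^{\Omega(T)})$ parameters.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:2} contains the precise statement and its proof. For $d=3$, the lower bound in the first part is $1/(2H(n+1))$, and its hypothesis holds whenever $k>0$. So throughout the range covered by \cite{infoflow}, no finite parameter count lets one layer with a continuous encoder go below that error. By the second part, precision $1/(4T)$ costs $\exp(2^{\Omega(T)})$ parameters with one layer, against $O(\log^2T)$ with two.

\subsection{Separation for Generic Targets}

The lower bound of Theorem~\ref{thm:1} uses a single property of $F$. Split the input as $X_T=(Z,q)$, with \emph{context} $Z=(x(1),\dots,x(T-1))$ and \emph{probe} $q=x(T)$.

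\begin{definition}
A continuous target $G:\X^T\to\R$ has \emph{probe rank at least $r$} if there are interior points $Z_0\in\X^{T-1}$ and $q_1,\dots,q_r\in\X$ such that $G$ is $C^1$ near each $(Z_0,q_j)$ and the gradients $\nabla_ZG(Z_0,q_j)$ are linearly independent. It has \emph{full probe rank} if this holds with $r=d(T-1)$.
\end{definition}

\begin{theorem}[Informal]\label{thm:3}
Suppose $\kappa>0$. Targets of full probe rank form an open dense subset of $C^1(\X^T)$, and each costs an admissible single layer $\exp(\Omega(\eps^{-\kappa}))$ parameters. Two admissible layers approximate every Lipschitz target with $O(\eps^{-dT})$ parameters.
\end{theorem}

The proof is in Appendix~\ref{app:3}. In this model, then, no Lipschitz target has a two-layer cost that is superpolynomial in $1/\eps$.

\section{Discussion and Outlook}

On the target of \cite{infoflow}, a second layer reduces the parameter cost from $\exp(\eps^{-\Theta(T)})$ to $O(\log^2(1/\eps))$. Almost everywhere, this target depends locally on at most two tokens. It is hard for one layer because the probe decides which token matters, so the summary of the context has to retain all of them. It remains open whether $Hn$ or $H(n+1)$ is the correct denominator in the exponent. The difference is the $H$ softmax normalizers.

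\paragraph{Limitation}
The outer exponential relies on both the weight bound and the analyticity of tanh. For other readouts we prove polynomial lower bounds, together with the error floor for continuous encoders. As in \cite{infoflow}, the output is read at a classification token and $\beta$ is not charged to the parameter count. The two-layer model of Theorem~\ref{thm:1} needs only $\beta=O(d\log T/\eps)$, but we do not bound $\beta$ in Theorem~\ref{thm:3}. We prove no lower bound for two or more layers.

\begin{thebibliography}{99}\small
\bibitem{attali} J.-G. Attali. Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914.
\bibitem{bi} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{chen} L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
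\bibitem{defeo} F. de Feo. Approximation theory for Transformers. arXiv:2612.28866.
\bibitem{deryck} T. De Ryck, S. Lanthaler and S. Mishra. On the approximation of functions by tanh neural networks. arXiv:2104.08938.
\bibitem{dhm} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{he} J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381.
\bibitem{hsu} D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243.
\bibitem{jiang} H. Jiang and Q. Li. Approximation rate of the Transformer architecture for sequence modeling. NeurIPS, 2024.
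\bibitem{kajitsuka} T. Kajitsuka and I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? arXiv:2307.14023.
\bibitem{koz} A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195.
\bibitem{rivlin} T. J. Rivlin. \emph{Chebyshev Polynomials}, 2nd edition. Wiley, 1990.
\bibitem{sanford} C. Sanford, D. Hsu and M. Telgarsky. One-layer transformers fail to solve the induction heads task. Preprint, 2024.
\bibitem{syed} A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
\bibitem{trefethen} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
\bibitem{wagstaff} E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne and I. Posner. Universal approximation of functions on sets. arXiv:2107.01959.
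\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem{infoflow} P. Yu, H. Jiang, Z. Bao and Q. Li. InfoFlow: A framework for multi-layer Transformer analysis. arXiv:2605.17930.
\bibitem{heads} P. Yu, H. Jiang, Z. Bao, R. Yu and Q. Li. The effect of attention head count on Transformer approximation. arXiv:2510.06662.
\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? arXiv:1912.10077.
\end{thebibliography}

\appendix
\section{Formal Statements and Proofs of Theorems}

\subsection{Auxiliary results}

We use the following classical facts.
\begin{itemize}
\item[(F1)] A list of $m\ge R$ real polynomials of degree at most $\Delta\ge1$ in $R$ variables realizes at most $(8e\Delta m/R)^R$ sign vectors in $\{-,0,+\}^m$ \cite{warren,gj}. Repeating each polynomial $R$ times gives the bound $(22\Delta m)^R$ for all $m\ge1$.
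\item[(F2)] Suppose $f$ is analytic with $|f|\le1$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$. Then on $[-1,1]$, $f$ is within $2\rho^{-D}/(\rho-1)$ of a polynomial of degree at most $D$ \cite[Theorem 8.2]{trefethen}.
\item[(F3)] A monic polynomial of degree $j\ge1$ attains absolute value at least $2\cdot4^{-j}$ on $[-\frac12,\frac12]$ (Chebyshev). If $p$ has degree at most $m$ and $|p|\le1$ on $[-1,1]$, its $j$-th coefficient has absolute value at most $m^j/j!$ (V. Markov). See \cite{rivlin}.
\item[(F4)] A linear functional on an $(m+1)$-dimensional subspace of the real space $C[-1,1]$ is a combination of at most $m+1$ point evaluations whose absolute coefficients sum to its norm \cite{rivlin}.
\item[(F5)] A continuous map from the boundary of $[-1,1]^{R+1}$ to $\R^R$ takes equal values at some pair $z,-z$ (Borsuk--Ulam).
\end{itemize}
We also use the standard estimate, for real $y_1,\dots,y_T$ and $\pi_s=e^{-\beta y_s}/\sum_te^{-\beta y_t}$,
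\begin{equation}\label{eq:softmin}
0\le\sum_s\pi_sy_s-\min_sy_s\le\frac{\log T}{\beta}.
\end{equation}
It follows by averaging $\beta(y_s-\min_ty_t)\le-\log\pi_s$ against $\pi$, whose entropy is at most $\log T$.

\paragraph{Notations}
For a single-layer model $M$, put
\[
\lambda_i(x,t)=\exp\bigl(\beta(W_{Q,i}c_1)^\top W_{K,i}P(x,t)\bigr),\qquad v_i(x,t)=W_{V,i}P(x,t).
\]
The \emph{summary} of a context is $S(Z)=(A_i,B_i)_{i=1}^H\in\R^R$, where
\[
A_i=\sum_{t<T}\lambda_i(x(t),t)v_i(x(t),t),\qquad B_i=\sum_{t<T}\lambda_i(x(t),t).
\]
The concatenated head outputs $u(Z,q)\in\R^E$ and the model output are
\begin{equation}\label{eq:summary}
u_i(Z,q)=\frac{A_i+\lambda_i(q,T)v_i(q,T)}{B_i+\lambda_i(q,T)},\qquad
M(Z,q)=g(u(Z,q)),\qquad g(u)=\hat F(c_1+W_Ou).
\end{equation}
If $M$ is bounded, then each row of $W_{V,i}$ has Euclidean norm at most $\sqrt E$. Hence
\begin{equation}\label{eq:bounded}
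\|u(Z,q)\|_\infty\le\sqrt E,\qquad
g(u)=a_0+\sum_{p=1}^Na_p\psi(\omega_p^\top u+b_p'),\qquad |a_p|\le1,\quad\|\omega_p\|_1\le E^2,
\end{equation}
where $\omega_p=W_O^\top w_p$ and $b_p'\in\R$. Set $K=E^{5/2}$.

\begin{lemma}\label{lem:signs}
Fix any single-layer model, probes $q_1,\dots,q_m$ (repetitions allowed), and polynomials $p_1,\dots,p_m$ on $\R^E$ of degree at most $D\ge1$. As $Z$ varies, the vector $(\operatorname{sign}p_j(u(Z,q_j)))_{j\le m}$ takes at most $(22HDm)^R$ values.
\end{lemma}
\begin{proof}
Multiply $p_j(u(Z,q_j))$ by the positive number $\prod_i(B_i+\lambda_i(q_j,T))^D$. By \eqref{eq:summary}, the product is a polynomial of degree at most $HD$ in $S(Z)$. Apply (F1).
\end{proof}

\begin{lemma}\label{lem:degree}
If $M$ is admissible and $0<\eta\le1$, there is an integer $1\le D\le3K\log(4KN/\eta)$ and a polynomial $p$ of degree at most $D$ with $|g-p|\le\eta$ on $[-\sqrt E,\sqrt E]^E$.
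\end{lemma}
\begin{proof}
For real $x,y$ we have
\begin{equation}\label{eq:tanh}
|\tanh(x+iy)|^2=\frac{\cosh2x-\cos2y}{\cosh2x+\cos2y}.
\end{equation}
So for every real $b$, the function $z\mapsto\tanh(Kz+b)$ is analytic and bounded by $1$ on $|\operatorname{Im}z|\le\pi/(4K)$. This strip contains the ellipse with $\rho=e^{1/(2K)}$, whose minor semiaxis is $\sinh(1/(2K))$. By (F2), the error of degree-$D$ approximation on $[-1,1]$ is at most $4Ke^{-D/(2K)}$. Apply this to each neuron in \eqref{eq:bounded} with $z=\omega_p^\top u/K$, and take $D=\lceil2K\log(4KN/\eta)\rceil$.
\end{proof}

The next lemma is a converse. Powers are usually obtained from finite differences of the activation \cite{deryck}, which require large weights. Spreading the nodes over $[-1,1]$ avoids this.

\begin{lemma}\label{lem:network}
Let $0<\eta\le\frac12$. The following functions are uniformly within $\eta$ of one-hidden-layer tanh networks with no output bias and with all weights and biases in $[-1,1]$.
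\begin{itemize}
\item[(a)] The functions $z$ and $z^2$ on $[-1,1]$, with $O(\log^2(1/\eta))$ neurons.
\item[(b)] Any polynomial on $[-1,1]^E$ of degree at most $D$ whose absolute coefficients sum to at most $\Lambda\ge1$, with $\exp(O_E(D+\log(\Lambda/\eta)))$ neurons.
\end{itemize}
\end{lemma}
\begin{proof}
Let $1\le j\le m$. Since $\tanh'=1-\tanh^2$, induction shows that $\tanh^{(j)}$ is a polynomial in $\tanh$ of degree $j+1$ with leading coefficient $\pm j!$. By (F3) there is $b$ with $|\tanh b|\le\frac12$, hence $|b|<1$, such that $\gamma_j=\tanh^{(j)}(b)/j!$ satisfies $|\gamma_j|\ge4^{-j}/2$.

By (F3) and (F4), there are $w_0,\dots,w_m\in[-1,1]$ and $\alpha_i\in\R$ with $\sum_i|\alpha_i|\le m^j/j!$ such that $\sum_i\alpha_ip(w_i)$ is the $j$-th coefficient of $p$ whenever $\deg p\le m$.

Fix $z\in[-1,1]$ and let $f(w)=\tanh(wz+b)$. By \eqref{eq:tanh}, $|f|\le\tan\frac32<15$ on the complex disc $|w|\le\frac32$. By Cauchy's estimates, the degree-$m$ Taylor polynomial of $f$ is within $30(2/3)^m$ of $f$ on $[-1,1]$. Its $j$-th coefficient is $\gamma_jz^j$. With $a_i=\alpha_i/\gamma_j$ we obtain
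\begin{equation}\label{eq:power}
\sum_i|a_i|\le\Gamma:=\frac{2(4m)^j}{j!},\qquad
\Bigl|z^j-\sum_{i=0}^ma_i\tanh(w_iz+b)\Bigr|\le30\,\Gamma\,(2/3)^m .
\end{equation}
A neuron with output weight $a$ can be split into $\lceil|a|\rceil$ copies with output weights in $[-1,1]$. For $j\le2$, take $m=O(\log(1/\eta))$. The resulting network has at most $m+1+\Gamma=O(m^2)$ neurons, which proves (a).

For (b), apply to each nonconstant monomial the polarization identity
\[
y_1\cdots y_j=\frac{j^j}{2^jj!}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\Bigl(\frac{s_1y_1+\dots+s_jy_j}{j}\Bigr)^j .
\]
The polynomial becomes a constant plus a combination of at most $(D+1)^E2^D$ powers of linear forms. Each form has $\ell^1$ norm at most $1$, and the absolute coefficients of the combination sum to at most $e^D\Lambda$. The constant is a multiple of the neuron $\tanh(0^\top u+1)$. In \eqref{eq:power} we have $\Gamma\le2\cdot20^De^{m/5}$, and $\frac23e^{1/5}<1$. Thus some $m\ge D$ with $m=O(D+\log(\Lambda/\eta))$ makes the total error at most $\eta$. Splitting the neurons gives the stated width.
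\end{proof}

\subsection{Formal statement and proof of Theorem~\ref{thm:1}}\label{app:1}

\begin{theorem}[Formal Version of Theorem~\ref{thm:1}]\label{thm:1f}
Fix $d,T\ge2$ and $H,n\ge1$. Single-layer models below have $H$ heads of dimension $n$, and $0<\eps\le1$.
\begin{enumerate}
\item Suppose $\kappa>0$. There are $c,\eps_0>0$, depending only on $d,T,H,n$ and in case (c) on $\ell$, such that every single-layer $M$ with $\|M-F\|_1\le\eps\le\eps_0$ satisfies:
\begin{itemize}
\item[(a)] $N\ge\exp(c\eps^{-\kappa})$ if $M$ is admissible;
\item[(b)] $N\ge c\eps^{-\kappa}$ if $M$ is bounded and $\psi$ is $1$-Lipschitz;
\item[(c)] $N\ge c\eps^{-\kappa/\ell}$ if the readout is a ReLU network with $\ell$ hidden layers and $N$ neurons in total, with no bound on any weight or on the encoder.
\end{itemize}
\item For every Lipschitz $G:\X^T\to\R$, in particular for $F$, some admissible single-layer $M$ has $\|M-G\|_\infty\le\eps$ and $N\le\exp(C\eps^{-dT/E})$, with $C$ independent of $\eps$. Its encoder is built from $O(1/\eps)$ step functions.
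\item Some admissible two-layer $M$, with a linear encoder and one head of dimension $2d$ per layer, has $\|M-F\|_\infty\le\eps$ and $O(d^2\log^2(d/\eps))$ parameters. Without the weight bound, $O(d^2)$ parameters suffice. Both implied constants are absolute.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch}
For a target of probe rank $r$, an accurate model must give about $\eps^{-r}$ distinguishable responses to some list of $r$ probes. By Lemma~\ref{lem:signs}, a readout of degree $D$ gives only $O((D/\eps)^R)$. Lemma~\ref{lem:degree} converts degree into width. The second part interpolates on a grid of codes, and the third combines two soft minimizations with Lemma~\ref{lem:network}.

\begin{proof}
\textbf{First Part.}
We prove (a)--(c) for every target $G$ of probe rank at least $r>R$, with $r/R-1$ in place of $\kappa$, and then check that $F$ has full probe rank. The constants $c,C$ may change from line to line. They do not depend on $M$ or $\eps$.

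\emph{Step 1: choosing the probes.}
Take linear coordinates $Z=(z,z')$, with $z\in\R^r$, in which the matrix with rows $\nabla_zG(Z_0,q_j)$ is the identity. Choose a box $U$ around $Z_0$ in these coordinates and neighborhoods $Q_j$ of $q_j$, all inside the domain, such that $G$ is $C^1$ on each $U\times Q_j$. Take them small enough that, for all $Z\in U$ and $q_j'\in Q_j$, the matrix with rows $\nabla_zG(Z,q_j')$ is within $\frac12$ of the identity in operator norm. These sets depend only on $G$.

Since $\|M-G\|_1\le\eps$, Fubini's theorem gives $q_j'\in Q_j$ with
\[
\int_U|M(Z,q_j')-G(Z,q_j')|\,dZ\le C\eps,\qquad j=1,\dots,r.
\]
Write $\mathbf G(Z)=(G(Z,q_j'))_{j\le r}$ and $\mathbf M(Z)=(M(Z,q_j'))_{j\le r}$. By Markov's inequality, $\|\mathbf M(Z)-\mathbf G(Z)\|_\infty\le C\eps$ on a set $U'\subseteq U$ of at least half the volume of $U$. In particular, $\|\mathbf M(Z)\|_\infty\le C$ on $U'$.

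\emph{Step 2: many responses are needed.}
The bound on the Jacobian and the convexity of $U$ give
\[
\|\mathbf G(z,z')-\mathbf G(\tilde z,z')\|_2\ge\tfrac12\|z-\tilde z\|_2\qquad\text{on }U.
\]
Integrating over $z'$, the preimage in $U$ of a cube of side $C\eps$ under $\mathbf G$ has volume $O(\eps^r)$. Any subset of $U'$ on which each coordinate of $\mathbf M$ varies by at most $3\eps$ lies in such a preimage. Therefore:
\begin{itemize}
\item[$(*)$] If $U'$ is partitioned into classes on which each coordinate of $\mathbf M$ varies by at most $3\eps$, there are at least $c\eps^{-r}$ classes.
\end{itemize}

\emph{Step 3: few responses are available.}
In case (a), take $p$ and $D$ from Lemma~\ref{lem:degree} with $\eta=\eps$. The numbers $p(u(Z,q_j'))$ are bounded by a constant on $U'$. Classify $Z\in U'$ by the signs of
\[
p(u(Z,q_j'))-i\eps,\qquad j\le r,\quad i\in\mathbb Z,\quad|i|\le C/\eps,
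\]
with $C$ large enough to cover their range. Within a class, each $p(u(Z,q_j'))$ varies by at most $\eps$, so each coordinate of $\mathbf M$ varies by at most $3\eps$. Lemma~\ref{lem:signs} and $(*)$ give $(CD/\eps)^R\ge c\eps^{-r}$. Hence
\[
3K\log(4KN/\eps)\ge D\ge c\,\eps^{1-r/R}.
\]
Since $r>R$, the term $\log(4K/\eps)$ can be absorbed for small $\eps$. This proves (a).

In case (b), \eqref{eq:bounded} shows that $g$ is $E^2N$-Lipschitz for the maximum norm. Classify $Z$ by comparing every coordinate of every $u(Z,q_j')$ with all multiples of $\eps/(E^2N)$ in $[-\sqrt E-1,\sqrt E+1]$. These are at most $CN/\eps$ conditions of degree one. Within a class, each coordinate of $\mathbf M$ varies by at most $\eps$. So $(CN/\eps)^R\ge c\eps^{-r}$, which proves (b).

In case (c), classify $Z$ by the signs of all preactivations at the $r$ probes, one hidden layer at a time. Once the earlier signs are fixed, each preactivation of the next layer at probe $q_j'$ is a fixed affine function of $u(Z,q_j')$. By Lemma~\ref{lem:signs}, each layer splits a class into at most $(22HrN)^R$ classes. On each final class the outputs are also affine. Comparing them with multiples of $\eps$, as in case (a), splits the class into at most $(C/\eps)^R$ parts. Thus $(CN^\ell/\eps)^R\ge c\eps^{-r}$, which proves (c).

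\emph{Step 4: the probe rank of $F$.}
Choose pairwise nonparallel unit vectors $\theta_1,\dots,\theta_{T-1}\in\R^d$, and let $Z_0=(\theta_t/2)_{t<T}$. At the probe $q=-\theta_t/2$ we have $x(t)^\top q=-\frac14$. Every other pair of tokens, including a token paired with itself, has a strictly larger inner product. So $F(Z,q)=2+2x(t)^\top q$ in a neighborhood of $(Z_0,-\theta_t/2)$. There, $\nabla_ZF$ equals $2q$ in block $t$ and vanishes in the other blocks. Choosing $d$ linearly independent probes near each $-\theta_t/2$ gives $d(T-1)$ independent gradients.

\medskip\noindent\textbf{Second Part.}
Quantize each input coordinate to $b=\lceil\log_2(C/\eps)\rceil$ bits, with $C\ge2$ so large that $G$ varies by at most $\eps/2$ on each resulting cell of $\X^T$. Put $J=\lceil dTb/E\rceil$ and $m=2^J=O(\eps^{-dT/E})$. Assign to each of the $dTb$ bits its own slot $(a,j)\in[E]\times[J]$. Define $P(x,t)$ by letting each bit of token $t$ that equals $1$ contribute $2^{-j}/\sqrt E$ to coordinate $a$, where $(a,j)$ is its slot. Then $\|P\|_2\le1$.

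Take $c_1=0$, $W_{Q,i}=W_{K,i}=0$ and $W_O=I$, and let the $W_{V,i}$ be the consecutive blocks of $n$ rows of $I$. The readout receives
\begin{equation}\label{eq:mean}
u=\frac1T\sum_{t=1}^TP(x(t),t).
\end{equation}
This vector determines the cell of the input. It lies in the grid $\{0,h,\dots,(m-1)h\}^E$, where $h=1/(T\sqrt E\,m)$.

Give each attained grid point the value of $G$ at a point of its cell, and give the other grid points the value $0$. The tensor-product Lagrange interpolant has degree at most $Em$. The absolute coefficients of the $i$-th univariate Lagrange basis polynomial sum to at most
\[
\frac{2^{m-1}}{h^{m-1}\,i!\,(m-1-i)!}\le\frac{(4/h)^{m-1}}{(m-1)!}\le e^{4/h}=e^{O(m)}.
\]
So the absolute coefficients of the interpolant also sum to $e^{O(m)}$. Lemma~\ref{lem:network}(b) with $\eta=\eps/2$ provides a readout of width $e^{O(m)}$.

\medskip\noindent\textbf{Third Part.}
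The attention pattern is that of \cite{infoflow}; the saving is in the feed-forward blocks. Put $\eta=\eps/(11d)$, $\beta=(\log T)/\eta$ and $\xi_t=x(t)/\sqrt d$. With $\mu=\min_{s,t}\xi_s^\top\xi_t$ we have $F=2+2d\mu$.
\begin{enumerate}
\item Encode token $t$ as $(\xi_t,0)\in\R^{2d}$ and set $c_1=0$. In the first layer take $W_Q=-I$ and $W_K=W_V=I$, and let $W_O$ copy the first $d$ coordinates into the last $d$. Token $t$ becomes $(\xi_t,\zeta_t)$, where $\zeta_t$ is a convex combination of the $\xi_s$. By \eqref{eq:softmin},
\[
0\le\xi_t^\top\zeta_t-\min_s\xi_t^\top\xi_s\le\eta .
\]
\item Write $\frac12\xi^\top\zeta=\frac12\sum_{j=1}^d\bigl[(\frac{\xi^j+\zeta^j}2)^2-(\frac{\xi^j-\zeta^j}2)^2\bigr]$, where superscripts denote coordinates. Approximate each square within $\eta/d$ by Lemma~\ref{lem:network}(a). Let this be the first output of $F_1$, let the second be the constant $1$, and let the others be $0$. Token $t$ becomes $(a_t,1,0,\dots,0)$, with $|a_t-\frac12\xi_t^\top\zeta_t|\le\eta$ and hence $|a_t|\le1$. The second and third coordinates of $c_2$ are $1$ and $0$.
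\item In the second layer take $W_K=W_V=I$. Let the only nonzero entries of $W_Q$ and $W_O$ be $(W_Q)_{12}=-1$ and $(W_O)_{31}=1$. The classification token gives token $t$ the score $-a_t$. By \eqref{eq:softmin}, the third coordinate $y\in[-1,1]$ of $c_2'$ satisfies $|y-\mu/2|\le\frac52\eta$.
\item The readout approximates $2+4dy$ within $\eta$. It consists of three constant neurons and $4d$ copies of the network of Lemma~\ref{lem:network}(a) for $y$, each with precision $\eta/(4d)$.
\end{enumerate}
The total error is at most $10d\eta+\eta\le\eps$. There are $O(d\log^2(d/\eps))$ neurons with $O(d)$ parameters each, and $O(d^2)$ other parameters.

If the weights are unrestricted, use instead the limits
\[
\frac{\tanh(hz)}h\to z,\qquad
\frac{\tanh(1+hz)+\tanh(1-hz)-2\tanh1}{h^2\tanh''(1)}\to z^2\qquad(h\to0),
\]
which are uniform on $[-1,1]$. Then $O(d)$ neurons suffice for every $\eps$.
\end{proof}

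\begin{remark}
For average error, the encoder in the second part can be taken continuous. Replace each bit by a continuous $[0,1]$-valued function that agrees with it outside a set of small measure. The readout is bounded, so the change in $\|M-G\|_1$ can be made arbitrarily small.
\end{remark}

\subsection{Formal statement and proof of Theorem~\ref{thm:2}}\label{app:2}

\begin{theorem}[Formal Version of Theorem~\ref{thm:2}]
Let $M$ range over single-layer Transformers with $H$ heads of dimension $n$.
\begin{enumerate}
\item Suppose $T\ge R+2$ and each $P(\cdot,t)$ is continuous. Then, for arbitrary weights and an arbitrary function $\hat F$,
\[
\|M-F\|_\infty\ge\tfrac12R^{-2/(d-1)}.
\]
Conversely, for every $T$, some admissible $M$ with a continuous encoder has $\|M-F\|_\infty\le C_dE^{-2/(d-1)}$, where $C_d$ depends only on $d$.
\item Let $1\le m\le T-1$ be an integer. If $M$ is admissible and $\|M-F\|_\infty\le\frac14m^{-2/(d-1)}$, then
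\[
N\ge\frac1{32Km^2}\exp\Bigl(\frac{2^{m/R}}{66HKm}\Bigr),\qquad K=(Hn)^{5/2}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch}
We place tokens along well-separated lines, so that a probe can read the length of any one of them. Borsuk--Ulam gives the first lower bound, and Lemma~\ref{lem:signs} gives the second. For the upper bound, attention extracts a few points whose convex hull is close to that of the input.

\begin{proof}
\textbf{Sequences used in the lower bounds.}
Given $m\ge1$, put $\gamma=\frac12m^{-2/(d-1)}$. For a unit vector $\theta$, the unit vectors $\theta'$ with $|\theta^\top\theta'|>1-\gamma$ form two caps of base radius less than $\sqrt{2\gamma}$. Each cap has at most the area of the hemisphere on the same base, by monotonicity of surface area for convex bodies. Together they cover a fraction less than $(2\gamma)^{(d-1)/2}=1/m$ of the sphere. A greedy choice therefore yields unit vectors $\theta_1,\dots,\theta_{m+1}$ with $|\theta_s^\top\theta_t|\le1-\gamma$ for $s\ne t$.

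For $\nu\le\min(m+1,T-1)$ and $z\in[-1,1]^\nu$, define the context $Z(z)$ by
\[
x(t)=\Bigl(1-\frac{\gamma(1+z_t)}2\Bigr)\theta_t\quad(t\le\nu),\qquad x(t)=0\quad(\nu<t<T).
\]
With the probe $q=-\theta_j$, $j\le\nu$, we have $x(j)^\top q\le-(1-\gamma)$, and every other inner product is at least $-(1-\gamma)$. Hence
\begin{equation}\label{eq:read}
F(Z(z),-\theta_j)=\gamma(1+z_j).
\end{equation}

\noindent\textbf{First Part, lower bound.}
Take $m=R$ and $\nu=R+1$. The map $z\mapsto S(Z(z))\in\R^R$ is continuous. By (F5), there is $z$ with $\|z\|_\infty=1$ and $S(Z(z))=S(Z(-z))$. Choose $j$ with $|z_j|=1$. By \eqref{eq:summary}, $M$ takes the same value at $(Z(z),-\theta_j)$ and $(Z(-z),-\theta_j)$. By \eqref{eq:read}, the values of $F$ there differ by $2\gamma$. So one of the two errors is at least $\gamma$.

\medskip\noindent\textbf{First Part, upper bound.}
Since $|F|\le2+2d$, the zero model suffices when $E$ is below any given constant depending on $d$. Otherwise let $L=\lfloor E/(d+1)\rfloor$. Choose a $\delta$-net $p_1,\dots,p_L$ of the sphere of radius $2\sqrt d$ about the origin, with $\delta=O_d(E^{-1/(d-1)})$ and $\delta\le\frac12$. Put $\lambda=\delta^{-2}\log T$ and
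\[
P(x,t)=E^{-1/2}\bigl(e^{-\lambda\|x-p_i\|_2^2}\,(1,x)\bigr)_{i\le L},
\]
padded with zeros. Use uniform attention, as in \eqref{eq:mean}. The points
\[
y_i=\frac{\sum_te^{-\lambda\|x(t)-p_i\|_2^2}\,x(t)}{\sum_te^{-\lambda\|x(t)-p_i\|_2^2}}
\]
are continuous functions of $u$ on the compact set of attained values of $u$. By the Stone--Weierstrass theorem and Lemma~\ref{lem:network}(b), an admissible readout approximates $\tilde F=\min_{i,j}2(1+y_i^\top y_j)$ within $\delta^2$. Each $y_i$ is a convex combination of tokens, so $\tilde F\ge F$.

For the reverse inequality, fix a token $x$ and a unit vector $\theta$. The ray from $x$ in direction $\theta$ meets the sphere at distance at least $\sqrt d$. So some net point has the form $p_i=x+s\theta+w$, with $s\ge\frac12$, $w\perp\theta$ and $\|w\|_2\le\delta$. Convexity and \eqref{eq:softmin} give $\|y_i-p_i\|_2^2\le\|x-p_i\|_2^2+\delta^2\le s^2+2\delta^2$. Therefore
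\[
\theta^\top y_i\ge\theta^\top x+s-\sqrt{s^2+2\delta^2}\ge\theta^\top x-2\delta^2 .
\]
Taking $\theta=-y/\|y\|_2$ shows that for every token $x$ and every $y\in\X$, some $i$ satisfies $y^\top y_i\le y^\top x+2\sqrt d\,\delta^2$. (For $y=0$ this is trivial.) Use this to replace the two tokens of a minimizing pair, one after the other. It follows that $\tilde F\le F+8\sqrt d\,\delta^2$, so the total error is $O_d(E^{-2/(d-1)})$.

\medskip\noindent\textbf{Second Part.}
Take $\nu=m$ and $z\in\{\pm1\}^m$. By assumption $\|M-F\|_\infty\le\gamma/2$. Take $p$ and $D$ from Lemma~\ref{lem:degree} with $\eta=\gamma/4$. Since $1/\gamma\le2m^2$, we have $D\le3K\log(32Km^2N)$. By \eqref{eq:read},
\[
\operatorname{sign}\bigl(p(u(Z(z),-\theta_j))-\gamma\bigr)=z_j,\qquad j=1,\dots,m.
\]
All $2^m$ choices of $z$ thus give different sign vectors, and Lemma~\ref{lem:signs} yields $2^{m/R}\le22HDm$. Substituting the bound on $D$ completes the proof.
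\end{proof}

\subsection{Formal statement and proof of Theorem~\ref{thm:3}}\label{app:3}

\begin{theorem}[Formal Version of Theorem~\ref{thm:3}]
Fix $d,T\ge2$.
\begin{enumerate}
\item The first part of Theorem~\ref{thm:1f} holds for every target of full probe rank, with constants that also depend on the target. The $C^1$ targets of full probe rank are open and dense in $C^1(\X^T)$.
\item For every Lipschitz $G$ and $0<\eps\le1$, some admissible two-layer $M$, with one head of dimension $3$ per layer, has $\|M-G\|_\infty\le\eps$ and $O(\eps^{-dT})$ parameters. Its encoder is built from $O(1/\eps)$ step functions.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch}
Full probe rank is the nonvanishing of a determinant. For the upper bound, the first feed-forward block stores the target at a very small scale, and the second softmax restores the scale.

\begin{proof}
\textbf{First Part.}
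The lower bounds were proved in Steps 1--3 of Appendix~\ref{app:1}. Linear independence of finitely many gradients is an open condition in the $C^1$ norm. For density, let $r=d(T-1)$. Fix an interior $Z_0$, distinct interior probes $q_1,\dots,q_r$, and polynomials $\phi_j$ with $\phi_j(q_i)=\delta_{ij}$. Write $Z^j$ for the $j$-th scalar coordinate of $Z$. Adding $\tau\sum_jZ^j\phi_j(q)$ to $G$ adds $\tau I$ to the square matrix with rows $\nabla_ZG(Z_0,q_i)$. The result is invertible for all but finitely many $\tau$.

\medskip\noindent\textbf{Second Part.}
Let $P_0(x,t)\in[0,1)$ be the encoder from the second part of Theorem~\ref{thm:1f} with $E=1$. Set $P(x,t)=\frac12(P_0(x,t),\mathbf 1_{\{t=1\}},0)$ and $c_1=0$. In both layers take $W_K=W_V=I$, and let $(W_O)_{31}=1$ be the only nonzero entry of $W_O$.

With $W_Q=0$, the first layer writes $u=\frac1{2T}\sum_tP_0(x(t),t)$ into the third coordinate of every state. The number $u$ takes $m=O(\eps^{-dT})$ values in $[0,1]$ and determines the cell of the input. Let $G_u$ be the value of $G$ at a point of that cell, and fix $B>\|G\|_\infty$. Define $f$ on these $m$ values by
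\[
\frac{e^{f(u)}}{e^{f(u)}+T-1}=\frac{G_u+B}{2B}\in(0,1).
\]
By Lemma~\ref{lem:network}(b), the functions $\tanh(wu+b)$ with $|w|,|b|\le1$, restricted to these values, span a dense subspace of $\R^m$, and hence all of $\R^m$. So $f$ is a linear combination of $m$ of them. For small $\tau>0$, the coefficients of $\tau f$ lie in $[-1,1]$.

Take $F_1(y)=(\tanh y_2,\tau f(y_3),0)$. Its first coordinate is $s_0=\tanh\frac12$ at token $1$ and $0$ at the other tokens. In the second layer, let $(W_Q)_{12}=1$ be the only nonzero entry of $W_Q$, and take $\beta=1/(\tau s_0)$. The classification token then gives unnormalized weight $e^{f(u)}$ to token $1$ and weight $1$ to every other token. Its third coordinate becomes $s_0(G_u+B)/(2B)$.

A fixed affine function of this coordinate equals $G_u$. By Lemma~\ref{lem:network}(a), a readout with $O(\log^2(2/\eps))$ neurons approximates that function within $\eps/2$. Since $|G_u-G|\le\eps/2$, the total error is at most $\eps$.
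\end{proof}

\begin{remark}
The triangle-center target $\min_{t_1,t_2,t_3}\|x(t_1)+x(t_2)+x(t_3)\|_2^2$ of \cite{infoflow} also has full probe rank, so the same single-layer lower bounds apply to it. Take $Z_0=(\theta_t/4)_{t<T}$, where the $\theta_t$ are distinct unit vectors with positive first coordinate. At $q=-\theta_t/2$, the only multiset of three indices whose tokens sum to zero is $\{t,t,T\}$. Nearby, the target therefore equals $\|2x(t)+q\|_2^2$. For small $\tau>0$ and the $j$-th basis vector $e_j$, the probe $-\theta_t/2+\tau e_j$ gives the gradient $4\tau e_j$ in block $t$ and zero elsewhere.
\end{remark}

\end{document}
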